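# The number of experts required by the multiple-output Gaussian gated mixture of linear experts model

Claude

*Autonomous unpublished manuscript*

### Abstract

Mixture of linear experts (MoLE) models are widely used for regression with many outputs. Nguyen, Chamroukhi and Forbes showed that one Gaussian gated MoLE model can approximate all $q$ univariate conditional marginals of a target in Kullback–Leibler divergence. Their construction uses a number of experts that is exponential in $q$, and it ignores dependence between the outputs. We study the number of experts needed for accuracy $\epsilon$ when there are $p$ inputs and the marginals have smoothness $s$. For univariate marginals, $O(\epsilon^{-(p+1)/(2s)})$ experts suffice, whatever the value of $q$, and this is optimal up to one logarithmic factor. For marginals of order $k\ge2$ and $s\le2$, the number is $\epsilon^{-(p+k)/(2s)}$ when $q$ is fixed. It becomes $\epsilon^{-1}(\epsilon^{-(p+k)/(2s)}+\log q)$ once $q$ exceeds a power of $1/\epsilon$. Both orders are exact up to powers of $\log(1/\epsilon)$. We also give a necessary and sufficient condition for approximability that requires no smoothness.

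**Keywords:** approximation rate; conditional density; Kullback–Leibler divergence; mixture of experts; multiple-output

## 1 Introduction

Mixture of experts models (Jacobs et al., 1991) describe an output $Y\in\mathbb R^q$, given an input $X\in\mathbb R^p$ with $p\ge1$, by averaging simple models with input-dependent weights. Let $\phi(\cdot;\mu,\Sigma)$ be the normal probability density function (PDF). With the Gaussian gates of Xu et al. (1995) and Gaussian linear experts, the conditional PDF is

$$
f(y|x)=\sum_{z=1}^n\frac{\pi_z\phi(x;\mu_z,\Sigma_z)}{\sum_{\zeta=1}^n\pi_\zeta\phi(x;\mu_\zeta,\Sigma_\zeta)}\,\phi(y;a_z+\mathbf B_z^\top x,\mathbf C_z),\tag{1}
$$

where $\pi_z>0$ and the covariance matrices are positive definite. We call (1) a *model with $n$ experts*.

Nguyen et al. (2019, Thm. 3) proved that a single model can approximate the $q$ univariate marginals of a target simultaneously, in Kullback–Leibler (KL) divergence. They multiply $q$ single-output approximations, which yields $n_1\cdots n_q$ experts and conditionally independent outputs. Their discussion raises two further problems: the approximation of dependence, and rates in terms of $n$ and $q$.

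For fixed $q$, much is known. Norets (2010) gave KL bounds for multivariate outputs, and Nguyen et al. (2021) proved denseness in Lebesgue spaces. The closest quantitative result is that of Norets and Pati (2017, proof of Thm. 3.1), which builds on Kruijer et al. (2010) and Shen et al. (2013). It approximates a jointly $s$-smooth target to KL accuracy $\epsilon$ with $\epsilon^{-(p+q)/(2s)}$ experts, up to logarithms. For mixtures without inputs, see also Ma et al. (2024) and Nguyen (2026).

The exponent $(p+q)/(2s)$ makes that bound uninformative when there are many outputs. We show that, for the criterion of Nguyen et al. (2019), $q$ can be removed from both the exponent and the constant. We then consider dependence, by asking for all marginals of order $k\ge2$. Here $q$ cannot be removed, and a large $q$ changes the optimal exponent. Our lower bounds place no restrictions on the parameters in (1).

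Section 2 contains the setup and the known tools. Section 3 states the main results, and Section 4 proves them. Section 5 concludes, and the Appendix proves the supporting lemmas.

## 2 Preliminary results

For $A\subset[q]=\{1,\dots,q\}$, let $g_A$ be the marginal of a conditional PDF $g$ on the outputs in $A$. Put

$$
D_A(g,f)=\mathbb E\,\mathrm{KL}\big(g_A(\cdot|X)\,\|\,f_A(\cdot|X)\big).
$$

Except in Theorem 4, $X$ is uniform on $\mathbb X=[0,1]^p$. We regard conditional PDFs as functions of $w=(x,y)$, and convolve in $w$. In any dimension, $\varphi_t=\phi(\cdot;0,t^2I)$ and $\varphi=\varphi_1$. The standard normal distribution function is $\Phi$, and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Fix $s>0$, $\rho\in(0,1]$ and $L\ge1$, and let $\nu=6s+6$ and $r=\lceil s\rceil-1$. Let $H_t(w)$ be the Hölder norm of $g$ on the open ball of radius $t$ about $w$. This is the maximum of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$. Write $H=H_\rho$.

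The class $\mathcal G_k$ consists of the positive conditional PDFs on $\mathbb R^k$ such that, for every $x\in\mathbb R^p$:

**[A1]** $\int (H/g)^\nu g\,dy\le L$, and

**[A2]** $g\le L$ and $\int e^{\rho|y|}g\,dy\le L$.

For suitable $\rho$ and $L$, examples include Gaussian regressions with bounded $s$-Hölder means and variances, the variances being bounded away from zero. The assumptions are of the type used by Norets and Pati (2017), with stronger integrability. Since $H\ge g$, Young's inequality gives

$$
\int H\,dy\le L,\qquad \int|y|^{\nu-1}H\,dy\le C.\tag{2}
$$

Here and below, $c$ and $C$ are positive constants that depend only on $p,k,s,\rho,L$. **They do not depend on $q$** unless this is indicated.

For $q\ge k$, let $N_k(\epsilon,q)$ be the least $n$ with the following property. Every conditional PDF $g$ on $\mathbb R^q$ whose marginals of order $k$ all lie in $\mathcal G_k$ admits a model $f$ with at most $n$ experts and $\max_{|A|=k}D_A(g,f)\le\epsilon$.

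Besides standard inequalities, we use five known results.

**(F1)** (Warren, 1968; Pollack and Roy, 1993.) Any $M$ real polynomials of degree at most $\Delta$ in $V\le M$ variables realize at most $(8e\Delta M/V)^V$ sign vectors in $\{-1,0,1\}^M$.

**(F2)** (Nelson, 1973.) If $\xi,\xi'$ are independent copies of a centred Gaussian vector and $\theta\in[0,\pi/2]$, then for every Borel set $T$,
$$\mathbb P(\xi\in T,\ \xi\cos\theta+\xi'\sin\theta\in T)\le\mathbb P(\xi\in T)^{2/(1+\cos\theta)}.$$

**(F3)** (Hoeffding, 1963.) A U-statistic of order $k$ in $Q$ independent identically distributed variables, with kernel bounded by $B$, deviates from its mean by more than $t$ with probability at most $2\exp(-\lfloor Q/k\rfloor t^2/(2B^2))$.

**(F4)** (Cover and Thomas, 2006, Sec. 11.1.) The empirical law of $m$ independent draws from a law $P$ on $M$ points has at most $\binom{m+M-1}{M-1}$ possible values. It equals $P'$ with probability at most $e^{-m\mathrm{KL}(P'\|P)}$.

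**(F5)** (van der Vaart and Wellner, 1996, Sec. 2.6.) For each probability measure $P$ on $\mathbb R^p$, the functions $x\mapsto\Phi(a+b^\top x)$ have a $\gamma$-net in $L^2(P)$ whose size is bounded in terms of $\gamma$ and $p$ alone.

## 3 Main results

Throughout, $\epsilon$ is smaller than a constant, $\ell=\log(1/\epsilon)$, and $\alpha_k=(p+k)/(2s)$.

**Theorem 1.** *Let $s>0$.*

*(a) There exist $n\le C\epsilon^{-\alpha_1}$, Gaussian gates $\mathrm{Gate}_z$ and scales $\sigma_z$ $(z\in[n])$ with the following property. For every $q$, and every $g$ whose univariate marginals lie in $\mathcal G_1$, there are $a_1,\dots,a_n\in\mathbb R^q$ such that $f(y|x)=\sum_z\mathrm{Gate}_z(x)\varphi_{\sigma_z}(y-a_z)$ satisfies*

$$
\max_{j\in[q]}\ \sup_{x\in\mathbb X}\ \mathrm{KL}\big(g_{\{j\}}(\cdot|x)\,\|\,f_{\{j\}}(\cdot|x)\big)\le\epsilon .
$$

*(b) If $g\in\mathcal G_q$ and $1\le k\le q$, then some model with at most $C(q)\epsilon^{-\alpha_k}$ experts satisfies the same bound for all marginals of order $k$.*

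In part (a), only the expert means depend on the target. The next result assumes nothing about the joint PDF beyond its marginals of order $k$.

**Theorem 2.** *If $0<s\le2$, then for all $q\ge k$,*

$$
N_k(\epsilon,q)\le C\ell^{C}\min\big\{q^k\epsilon^{-\alpha_k},\ \epsilon^{-1}(\epsilon^{-\alpha_k}+\log q)\big\}.
$$

**Theorem 3.** *Let $s>0$, and let $L$ be sufficiently large in terms of $p,k,s,\rho$.*

*(a) For all $q\ge k\ge1$, $N_k(\epsilon,q)\ge c\,\epsilon^{-\alpha_k}/\ell$.*

*(b) If $k\ge2$ and $q\ge1/\epsilon$, then $N_k(\epsilon,q)\ge c\,\epsilon^{-1}(\log q)/\ell$.*

*(c) If $k\ge2$ and $q\ge\epsilon^{-C}$, then $N_k(\epsilon,q)\ge c\,\epsilon^{-1-\alpha_k}/\ell^{C}$.*

Together, these results give the following orders, up to powers of $\ell$.

| Marginals | Outputs | Smoothness | $N_k(\epsilon,q)$ |
|---|---|---|---|
| $k=1$ | every $q$ | $s>0$ | $\epsilon^{-(p+1)/(2s)}$ |
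| $k=q$ | fixed $q$ | $s>0$ | $\epsilon^{-(p+q)/(2s)}$ |
| $k\ge2$ | fixed $q$ | $s\le2$ | $\epsilon^{-(p+k)/(2s)}$ |
| $k\ge2$ | $q\ge\epsilon^{-C}$ | $s\le2$ | $\epsilon^{-1-(p+k)/(2s)}+\epsilon^{-1}\log q$ |

If no rate is required, then compactness and continuity can be dropped.

**Theorem 4.** *Let $X$ have any law on $\mathbb R^p$, and let $Y$ have conditional PDF $g$. If*

$$
\mathbb E\log^+g(Y|X)<\infty\quad\text{and}\quad\mathbb E\min_z|Y-\mathbf B_z^\top X|^2<\infty\tag{3}
$$

*for some finite list of matrices $\mathbf B_z$, then $\inf_fD_{[q]}(g,f)=0$. Otherwise, $D_{[q]}(g,f)=\infty$ for every model $f$.*

Models are closed under products over disjoint sets of outputs, by the proof of Nguyen et al. (2019, Lem. 3). Hence all univariate marginals can be approximated simultaneously if and only if each satisfies (3). In particular, the theorem of Nguyen et al. (2019) should be read with a second moment assumption, since a Cauchy output independent of $X$ satisfies its stated hypotheses but not (3). The necessity of a second moment for mixtures without inputs is due to Nguyen (2026, Thm. 3.4).

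## 4 Proofs of main results

We first state the lemmas needed for the upper bounds. All lemmas are proved in the Appendix.

**Lemma 1.** *Let $f$ and $g\le L$ be PDFs on $\mathbb R^k$. Let $0<\gamma\le1/2$, $f^\gamma=(1-\gamma)f+\gamma\varphi$ and $B=\{f<g/2\}$. Then $\int_Bg\le Cd_H^2(g,f)$, and*

$$
\mathrm{KL}(g\|f^\gamma)\le C\Big[d_H^2(g,f)+\gamma+\int_B\big(\log(1/\gamma)+|y|^2\big)g\Big].
$$

*If $|f-g|\le gU+N$ with $U,N\ge0$, then $d_H^2(g,f)\le4\int U^2g+2\int N$.*

If $f$ is a model with $n$ experts, then splitting each gate in two shows that $f^\gamma$ is a model with $2n$ experts.

The next lemma uses Gaussians on a lattice, as in Maz'ya and Schmidt (2007). Given $0<t\le1$ and $0<\eta\le1/2$, put

$$
\sigma=t/\sqrt2,\quad \delta=\sigma/\sqrt{\log(1/\eta)},\quad \mathbb U=\delta\mathbb Z^p\cap[-1,2]^p,\quad W_u(x)=\delta^p\varphi_\sigma(x-u).
$$

For laws $P=(P_u)_{u\in\mathbb U}$ on $\delta\mathbb Z^q$, define

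$$
\mathcal TP(x,y)=\sum_{u\in\mathbb U}W_u(x)\sum_vP_u(v)\varphi_\sigma(y-v).
$$

The *lattice laws* of a conditional PDF $m$ are obtained as follows. Draw $X'\sim\varphi_\sigma(\cdot-u)$ and $Y'\sim m(\cdot|X')$. Then draw $V_i\in\delta\mathbb Z$ independently, with probabilities proportional to $\varphi_\sigma(V_i-Y_i')$. Let $P_u$ be the law of $V$.

**Lemma 2.** *The lattice laws satisfy $\mathbb E(e^{|V_i-Y_i'|}\mid Y')\le C$. For $|A|=k$ and $x\in\mathbb X$,*

$$
(\mathcal TP)_A\le C\,\varphi_t*m_A,\qquad\int|(\mathcal TP)_A-\varphi_t*m_A|\,dy\le C\big(\eta+e^{-1/(2t^2)}\big).
$$

The following is a simple variant of the geometric splitting used for minimum entropy couplings (Li, 2021).

**Lemma 3.** *Let $M\ge2$ and $b\ge1$ be integers, and let $\omega_i\propto(1-1/M)^{i-1}$ $(i\in[Mb])$ sum to one. For every law $P$ on $M$ points, there are points $v_i$ such that the law that puts mass $\omega_i$ at $v_i$, for each $i$, is at most $(1+2e^{-b})P$.*

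**Lemma 4.** *Let $g\in\mathcal G_k$ and $s'\in\{s,\min(s,1)\}$. Let $\psi$ be a Schwartz function on $\mathbb R^{p+k}$ whose moments of orders $1,\dots,\lceil s'\rceil-1$ vanish, and put $\psi_t=t^{-p-k}\psi(\cdot/t)$. For $t\le1$,*

$$
\Big|\psi_t*g-g\int\psi\Big|\le C_\psi t^{s'}H_{\rho/4}+N_t,
$$

*where $N_t\ge0$ and $\sup_x\int(1+|y|^\nu)N_t\,dy=O(t^a)$ for every $a>0$, uniformly in $g$.*

For a large integer $J$, put

$$
h=4^{-J},\qquad h_j=2^{-J-j},\qquad R_j=h_j/h=2^{J-j}\qquad(0\le j\le J).
$$

Call a nonnegative function *negligible* if its integral in $y$ is at most $Ch^{3s}$ for every $x$.

**Lemma 5.** *There are positive $\lambda_0,\dots,\lambda_J$ that sum to one, with $\lambda_j\le Ch_j^s$ for $j\ge1$, such that the following holds. For every $g\in\mathcal G_k$, there are conditional PDFs $m_j$ with $\sup_x\int|y|^{\nu-1}m_j\,dy\le C$ and*

$$
\Big|g-\sum_j\lambda_j\varphi_{h_j}*m_j\Big|\le Ch^sH+\text{negligible},\qquad\varphi_{h_j}*m_j\le CH+\text{negligible}.
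$$

### 4.1 Proof of Theorem 1

Let $g\in\mathcal G_1$. We discretize each term in Lemma 5 with its own accuracy, a device that is familiar from the theory of $n$-widths.

Take the lattice laws $P_{j,u}$ of $m_j$, with $t=h_j$ and $\eta=(2R_j)^{-\nu}$, and denote the spacing by $\delta_j$. These laws have bounded moments of order $\nu-1$. They therefore put mass at most $R_j^{1-\nu}/2$ outside $[-CR_j,CR_j]$.

Condition each law on this interval, which contains $M_j\le CR_j/\delta_j$ lattice points. Then apply Lemma 3 with $M=M_j$ and $b=b_j=\lceil\nu\log(2R_j)\rceil$. We obtain laws

$$
P'_{j,u}\le(1+CR_j^{1-\nu})P_{j,u},
$$

each given by $M_jb_j$ atoms whose weights $\omega_{j,i}$ do not depend on $g$.

Put $F_j=\mathcal TP'_j$ and $E_j=F_j-\varphi_{h_j}*m_j$, and fix $x\in\mathbb X$. Since $R_j\le1/h_j$, Lemmas 2 and 5 give

$$
|E_j|\le CH+\text{negligible},\qquad\int|E_j|\,dy\le CR_j^{1-\nu}.
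$$

Let $U_j=\min(|E_j|,CH)/g$. From $U_j^3\le R_j^2U_j+R_j^{3-\nu}U_j^\nu$ and [A1],

$$
\|U_j\|_{L^3(g)}\le CR_j^{1-\nu/3}=CR_j^{-2s-1}.
$$

Since $R_0=h^{-1/2}$, we also have

$$
\sum_j\lambda_jR_j^{-2s-1}\le R_0^{-2s-1}+Ch^s\sum_{j\ge1}R_j^{-s-1}\le Ch^s.
$$

Thus $F=\sum_j\lambda_jF_j$ satisfies

$$
|F-g|\le gU+N,\qquad\|U\|_{L^3(g)}\le Ch^s,\qquad\int N\,dy\le Ch^{3s}.\tag{4}
$$

In particular, $\int F\,dy=1+O(h^s)$, so $f=F/\int F\,dy$ also satisfies (4). This $f$ is a model. Its experts are indexed by $(j,u,i)$ and have variances $h_j^2/2$, and its gates are proportional to $\lambda_j\omega_{j,i}W_{j,u}(x)$.

We now apply Lemma 1. It gives $d_H^2(g,f)\le Ch^{2s}$. Since $B\subset\{U>1/4\}\cup\{N>g/4\}$, we have $\int_Bg\le Ch^{3s}$. Hölder's inequality and the sixth moment of $g$ then give $\int_B|y|^2g\le Ch^{2s}$. With $\gamma=h^{2s}$, we conclude that $\mathrm{KL}(g\|f^\gamma)\le Ch^{2s}$.

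The number of experts is at most

$$
C\sum_j\delta_j^{-p}M_jb_j\le Ch^{-p-1}\sum_jR_j^{-p}\log^C(2R_j)\le Ch^{-p-1}.\tag{5}
$$

Take the least large $J$ for which the KL bound is at most $\epsilon$.

Neither the gates nor the variances depend on $g$. Given $q$ univariate marginals, we may therefore perform the construction for each, and stack the $q$ means of expert $z$ into a vector $a_z$. The marginals of the resulting model are the $q$ single-output models. This proves (a).

For (b), run the same argument in output dimension $q$, conditioning on $[-CR_j,CR_j]^q$ and omitting Lemma 3. The joint KL divergence is at most $C(q)h^{2s}$, and it bounds those of the marginals. By Carathéodory's theorem, each $P'_{j,u}$ can be replaced by a law with the same marginals of order $k$ and at most $C(q)(R_j/\delta_j)^k$ atoms (cf. Koller and Megiddo, 1994). This leaves the model's marginals of order $k$ unchanged. The count (5) becomes $C(q)h^{-p-k}$. ∎

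### 4.2 Proof of Theorem 2

For small $h$, take the lattice laws of $g$ itself, with $t=h$ and $\eta=h^{2s}$. Replace $V_i$ by zero whenever $|V_i|>R=C\log(1/h)$, and call the resulting laws $P_u$. By [A2] and Lemma 2, this changes each marginal of order $k$ by $O(h^{2s})$ in total variation.

Let $f=\mathcal TP/\sum_uW_u$. Since $s\le2$, Lemma 4 applies with $\psi=\varphi$ and $s'=s$. Together with Lemmas 1 and 2, it gives

$$
d_H^2(g_A,f_A)\le Ch^{2s}\qquad(x\in\mathbb X,\ |A|=k).
$$

There are $G=|\mathbb U|\le C\delta^{-p}$ laws $P_u$. Each marginal $P_{u,A}$ lives on a set of $M\le(3R/\delta)^k$ points. We reduce the number of experts in either of two ways.

First, Carathéodory's theorem preserves every $f_A$ using at most $G(q^kM+1)$ experts.

Second, replace each $P_u$ by the empirical law $\hat P_u$ of $m$ draws, independently over $u$, and call the resulting model $\hat f$. By (F4),

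$$
\mathbb P\Big(\max_{|A|=k}\sum_u\mathrm{KL}(\hat P_{u,A}\|P_{u,A})>Gh^{2s}\Big)\le q^k\big[e(1+m/M)\big]^{MG}e^{-mGh^{2s}}.
$$

This is less than one for $m=\lceil Ch^{-2s}(M\log(1/h)+G^{-1}\log q)\rceil$. Fix an outcome outside this event. Each gate $W_u/\sum_{u'}W_{u'}$ has integral at most $2\delta^p$ over $\mathbb X$. Convexity, data processing and $d_H^2\le\mathrm{KL}$ therefore give

$$
\int_{\mathbb X}d_H^2(f_A,\hat f_A)\,dx\le2\delta^pGh^{2s}\le Ch^{2s}.
$$

The model $\hat f$ has at most $Gm$ experts.

In either case, apply Lemma 1 with $\gamma=h^{2s}$. By [A2], $\int_B|y|^2g_A\le R^2\int_Bg_A+Ch^{2s}$. Hence $D_A\le Ch^{2s}\log^2(1/h)$ for all $|A|=k$. Take $h^{2s}=c\epsilon/\ell^2$, so that $GM\le C\ell^C\epsilon^{-\alpha_k}$. ∎

### 4.3 Proof of Theorem 3

We repeatedly use the following observation. For large $L$, a conditional PDF belongs to $\mathcal G_k$ whenever

$$
\varphi(y)/2\le g\le2\varphi(y),\qquad H\le Ce^{C|y|}\varphi(y),\tag{6}
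$$

with $C$ independent of $L$.

**Part (a).** We use the counting method of Warren (1968), with the substitution for exponentials used by Bartlett and Williamson (1996).

Let $d=p+k$. Choose a smooth $\beta\ne0$, compactly supported in $(0,1)^d$, that integrates to zero in each output coordinate. For a large integer $K$ and signs $\omega_i$, put

$$
g_\omega(y|x)=\varphi(y)+K^{-s}\sum_{i\in\{0,\dots,K-1\}^d}\omega_i\beta(Kw-i).
$$

This satisfies (6). Append $q-k$ independent standard normal outputs. All other marginals of order $k$ are then standard normal.

Let $f$ have $n$ experts. After multiplication by the denominator of the gates, $f_{[k]}-\varphi$ is a signed sum of $2n$ exponentials of quadratics in $w$. At the points $w=(i+t)/K$, with $t\in(0,1)^d$, each term has the form

$$
u_0\prod_au_a^{i_a}\prod_{a\le b}u_{ab}^{i_ai_b},
$$

where the variables $u$ depend on $f$ and $t$, but not on $i$. These are polynomials of degree at most $CK^2$. Suppose that $n\le cK^d/\log K$. By (F1), as $f$ and $t$ vary, the number of sign vectors is at most $e^{Cn\log K}<e^{K^d/8}$.

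A random $\omega$ agrees with a given sign vector in more than $3K^d/4$ places with probability at most $e^{-K^d/8}$. Hence some $\omega$ differs from each of these vectors in at least $K^d/4$ places. At every such place, $|f_{[k]}-g_\omega|\ge K^{-s}\beta^+(t)$.

Integration over $t$ gives $\|f_{[k]}-g_\omega\|_{L^1([0,1]^d)}\ge cK^{-s}$. Pinsker's inequality gives $D_{[k]}\ge cK^{-2s}$. Take $K=\lfloor c\epsilon^{-1/(2s)}\rfloor$.

**Part (b).** We adapt the rank argument of Alon (2009).

Let the outputs be independent of $X$ and of each other. Let their common PDF be $\varphi$ plus a small, nonzero, smooth perturbation that has integral zero and compact support in $(0,1)$. Then (6) holds. The distribution function $F$ has three points $t_1,t_2,t_3$ at which $\Phi^{-1}\circ F$ is not affine. Put

$$
T(y)=3^{-1/2}\big(1\{y\le t_a\}-F(t_a)\big)_{a\in[3]}.
$$

Failure to be affine is an open condition. So there is a $\gamma>0$ such that $|\mathbb ET|\ge2\gamma$ under every normal law.

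Suppose that $f$ has $n$ experts and that $D_A\le\epsilon$ for all $|A|=k$. Generate $(X,Z,Y)$ from $f$, where $Z$ labels the expert. Let $\Gamma$ be the Gram matrix of $T(Y_1),\dots,T(Y_q)$ in $L^2$. Then $\Gamma_{ii}\le1$, and Pinsker's inequality gives $\Gamma_{ij}^2\le2\epsilon$ for $i\ne j$.

Each function $\mathbb E(T(Y_i)|X,Z)$ has norm at least $2\gamma$. Apply (F5) to the law of $X$ given $Z=z$, for each $z$. This shows that all these functions lie within $\gamma$ of one linear space of functions of $(X,Z)$, of dimension $n'\le Cn$. Let $\Gamma'$ be the Gram matrix of the projections of the $T(Y_i)$ onto that space. Then

$$
0\preceq\Gamma'\preceq\Gamma,\qquad\operatorname{rank}\Gamma'\le n',\qquad\Gamma'_{ii}\ge\gamma^2.
$$

Let $l=\lfloor\log q/\log(1/(2\epsilon))\rfloor\ge1$. By Schur's product theorem, entrywise $l$th powers preserve the ordering. The power of $\Gamma'$ has rank at most $\binom{n'+l-1}{l}\le[e(1+n'/l)]^l$.

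For a positive semidefinite matrix, the squared trace is at most the rank times the squared Frobenius norm. That norm is monotone on such matrices. Therefore

$$
q^2\gamma^{4l}\le[e(1+n'/l)]^l\big(q+q^2(2\epsilon)^l\big)\le2q^2\big[2e\epsilon(1+n'/l)\big]^l.
$$

It follows that $1+n'/l\ge\gamma^4/(4e\epsilon)$, which proves (b).

**Part (c).** We hide many codewords in the joint law, while keeping its marginals of order $k$ smooth. An accurate model must put mass on sets associated with many of these codewords. The next lemma shows that a single expert can serve only boundedly many of the sets.

**Lemma 6.** *Let $\kappa>0$. Let $(T_a)$ be a finite family of Borel sets in $\mathbb R^Q$, such that every affine subspace of dimension at most $p+1$ meets at most $b$ of them. Let $\gamma_x$ be the law of a Gaussian linear expert at input $x$. After deleting at most $C(b,\kappa)$ of the sets, the rest satisfy $\sum_a\gamma_x(T_a)\le\kappa$ for every $x$.*

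Let $K$ be a large integer and $m=\lceil K^{2s+k}\log^2K\rceil$. Fix a smooth PDF $\beta$ with compact support in $(0,1)$, and put $c_0=\varphi(1)/\|\beta\|_\infty$. For $l\in[K]$, let $I_l=[(l-1)/K,l/K)$ and $\beta_l(y)=K\beta(Ky-l+1)$. Define

$$
e_l=\varphi+c_0\Big(\beta_l-\frac1K\sum_{l'}\beta_{l'}\Big),\qquad v_l=1_{I_l}-\frac1K1_{[0,1)}.
$$

The $e_l$ are PDFs, and

$$
\frac1K\sum_le_l=\varphi,\qquad\sum_lv_l=0,\qquad\frac1K\sum_l\int v_le_l=c_0\Big(1-\frac1K\Big).\tag{7}
$$

Partition $\mathbb X$ into $K^p$ cubes $\Box$ of side $1/K$. Give each cube its own set $\Omega_\Box$ of $m$ labels. Each label $a$ has a codeword $(l(a,i))_{i\in[Q]}\in[K]^Q$, to be chosen below.

Fix a smooth function with compact support in $(0,1)^p$, values in $[0,1]$ and integral $1/2$. Let $\theta$ equal a rescaled copy of it on each cube, and vanish outside $\mathbb X$. For $x\in\Box$, the target is

$$
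g(y|x)=(1-\theta(x))\varphi(y)+\frac{\theta(x)}m\sum_{a\in\Omega_\Box}\prod_{i=1}^Qe_{l(a,i)}(y_i).
$$

Outside $\mathbb X$, set $g=\varphi$. Append $q-Q$ independent standard normal outputs.

For $\mathcal A\subset\Omega_\Box$ and $A\subset[Q]$, put

$$
S_a(y)=\frac1Q\sum_{i=1}^Qv_{l(a,i)}(y_i),\qquad\Psi_{\mathcal A,A}(y)=\sum_{a\in\mathcal A}\prod_{i\in A}v_{l(a,i)}(y_i).
$$

Write $\operatorname{av}_A$ for the average over the $k$-subsets of $[Q]$, and set $\kappa=(c_0/2)^k/16$.

**Lemma 7.** *Let $k\ge2$. There are constants $\tau>0$ and $b,C_1\in\mathbb N$, with $C_1>2s+k$, such that the following holds for $Q=K^{C_1}$ and all large $K$. The codewords can be chosen so that, for every cube $\Box$ and every $\mathcal A\subset\Omega_\Box$:*

*(i) all marginals of $g$ of order $k$ satisfy (6);*

*(ii) $\operatorname{av}_A\|\Psi_{\mathcal A,A}\|_\infty^2\le CK^{2s}\log^3K$;*

*(iii) $\operatorname{av}_A\int\Psi_{\mathcal A,A}\,g_A\,dy\ge16\kappa\,\theta(x)|\mathcal A|/m-1/K$ for $x\in\Box$;*

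*(iv) $\sum_{a\in\Omega_\Box:\,S_a(y)<\tau}|S_a(y)|^k\le\kappa$ for every $y$;*

*(v) every affine subspace of $\mathbb R^Q$ of dimension at most $p+1$ meets fewer than $b$ of the $K^pm$ sets $T_a=\{S_a\ge\tau\}$.*

Suppose that $f$ has $n\le K^pm/(2C(b,\kappa))$ experts. Apply Lemma 6 to each expert, restricted to the first $Q$ outputs. At least half of the labels are never deleted. Let $\mathcal A(x)$ be the surviving labels of the cube that contains $x$. By (iii),

$$
\int_{\mathbb X}\operatorname{av}_A\int\Psi_{\mathcal A(x),A}\,g_A\,dy\,dx\ge4\kappa-1/K.
$$

On the other hand, compare sampling of coordinates with and without replacement, and then use (iv). This gives

$$
\operatorname{av}_A\Psi_{\mathcal A,A}\le\sum_{a\in\mathcal A}S_a^k+\frac{k^2m}Q\le\kappa+\sum_{a\in\mathcal A}1_{T_a}+\frac{k^2m}Q.
$$

For $\mathcal A=\mathcal A(x)$, the right side has expectation at most $2\kappa+o(1)$ under each expert, and hence under $f(\cdot|x)$. Consequently, for large $K$,

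$$
\kappa\le\int_{\mathbb X}\operatorname{av}_A\int\Psi_{\mathcal A(x),A}\,(g_A-f_A)\,dy\,dx.
$$

The inequalities of Pinsker and Cauchy–Schwarz, together with (ii), now yield

$$
\kappa^2\le CK^{2s}(\log K)^3\max_{|A|=k}D_A(g,f).
$$

Take $K=\lfloor c(\epsilon\ell^3)^{-1/(2s)}\rfloor$, so that $\max_AD_A>\epsilon$. Then $Q\le\epsilon^{-C}$ and $K^pm\ge c\epsilon^{-1-\alpha_k}\ell^{-C}$, which proves (c). ∎

### 4.4 Proof of Theorem 4

Write $\Delta=\min_z|y-\mathbf B_z^\top x|^2$. Suppose that $D_{[q]}(g,f)<\infty$, and let the $\mathbf B_z$ be the slopes of $f$. The negative part of $\log(g/f)$ is always integrable and $f$ is bounded, so $\mathbb E\log^+g<\infty$. For small $t>0$, we have $\sup_x\int e^{t\Delta}f\,dy<\infty$. As in Nguyen (2026), the Donsker–Varadhan inequality then gives $\mathbb E\Delta<\infty$.

Conversely, assume (3). Let $f_0$ be the average of the PDFs $\varphi(y-\mathbf B_z^\top x)$. Then $\mathbb E\log^+(g/f_0)<\infty$.

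Fix $\eta>0$. By Lusin's theorem, $x\mapsto g(\cdot|x)\in L^1$ is uniformly continuous on a compact set of probability at least $1-\eta$. Choose $r_0$ so that it varies by at most $\eta$ over distances up to $2r_0$ in that set, and take a finite $r_0$-net $(u_i)$ of the set.

Approximate each $g(\cdot|u_i)$ to within $\eta$ in $L^1$ by a finite Gaussian mixture. Combine these mixtures with gates proportional to $\varphi_t(x-u_i)$. As $t\to0$, the weight of the centres farther than $2r_0$ from $x$ vanishes uniformly on the compact set. The mean $L^1$ error is therefore $O(\eta)$ for small $t$.

Passing to a subsequence, we obtain models $f_i\to g$ almost everywhere. For $\gamma\in(0,1)$, splitting the gates shows that $f_i'=(1-\gamma)f_i+\gamma f_0$ is a model. Since $\log(g/f_i')\le\log^+(g/(\gamma f_0))$, Fatou's lemma gives

$$
\limsup_iD_{[q]}(g,f_i')\le-\log(1-\gamma).
$$

Let $\gamma\to0$. ∎

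## 5 Discussion and conclusions

For smooth targets, the exponential growth in the construction of Nguyen et al. (2019) is avoidable. One system of gates serves any number of outputs, at the single-output rate. Dependence costs more. When $q$ is large, even pairwise accuracy requires an extra factor of about $1/\epsilon$. For $s\le2$, drawing the expert means at random is then optimal up to logarithms, and neither linear means nor full covariance matrices improve the order.

Three questions are not settled here. We have not determined the logarithmic factors. For $k\ge2$, the bounds do not match throughout the range between fixed $q$ and $q\ge\epsilon^{-C}$. Finally, Theorem 3 holds for all $s$, but Theorem 2 is proved only for $s\le2$. The obstacle is that separately deconvolved marginals need not be the marginals of any joint law.

## Appendix

### Proof of Lemma 1

On $B$, we have $(\sqrt g-\sqrt f)^2\ge cg$, which gives the first claim.

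Write $\mathrm{KL}(g\|f^\gamma)=\int[g\log(g/f^\gamma)-g+f^\gamma]$. Outside $B$ we have $f^\gamma\ge g/4$, so the integrand is at most $C(\sqrt g-\sqrt{f^\gamma})^2$. On $B$, it is at most $g\log(L/(\gamma\varphi))+\gamma\varphi$. Convexity gives $d_H^2(g,f^\gamma)\le d_H^2(g,f)+2\gamma$, and the second claim follows.

Finally, $(\sqrt f-\sqrt g)^2\le\min\{|f-g|^2/g,|f-g|\}\le4gU^2+2N$. ∎

### Proof of Lemma 2

For $\sigma'\ge\sigma/\sqrt2$ and $a\in\mathbb R$, Poisson summation gives

$$
\Big|\delta\sum_{v\in\delta\mathbb Z}\varphi_{\sigma'}(v-a)-1\Big|\le2\sum_{l\ge1}\eta^{\pi^2l^2}\le\eta.\tag{8}
$$

The moment bound follows from (8) and $e^{|z|}\varphi_\sigma(z)\le C\varphi_t(z)$. Also by (8),

$$
P_{u,A}(v)=(1+O(\eta))\,\delta^k(\varphi_\sigma*m_A)(u,v).
$$

Now use the identity

$$
\varphi_\sigma(w-z)\varphi_\sigma(z-w')=\varphi_t(w-w')\,\varphi_{\sigma/\sqrt2}\big(z-(w+w')/2\big),
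$$

and sum over $z=(u,v)\in\delta\mathbb Z^{p+k}$ by (8). If $u$ ranged over the whole lattice, then $(\mathcal TP)_A$ would equal $(1+O(\eta))\varphi_t*m_A$. The omitted points satisfy $|x-u|\ge1$, so their total weight is at most

$$
Ce^{-1/(2t^2)}\sum_u\delta^p\varphi_t(x-u)\le Ce^{-1/(2t^2)}.\qquad∎
$$

### Proof of Lemma 3

We remove mass from $P$ in steps. Before step $i$, the remaining mass is $(1-1/M)^{i-1}$. Some point $v_i$ carries at least a fraction $1/M$ of it, and we remove exactly that fraction there. After $Mb$ steps, the removed measure is at most $P$ and has mass at least $1-e^{-b}$. Normalizing it gives the result. ∎

### Proof of Lemma 4

Let $\Pi_w$ be the Taylor polynomial of $g$ at $w$, of degree $\lceil s'\rceil-1$. Then $\int\psi_t(z)\Pi_w(w-z)\,dz=g(w)\int\psi$.

The quantity $CH_{\rho/4}(w)|z|^{s'}$ bounds $|g-\Pi_w|(w-z)$ when $|z|<\rho/4$, and it bounds $|\Pi_w(w-z)|$ otherwise. The inequality therefore holds with

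$$
N_t(w)=\int_{|z|\ge\rho/4}|\psi_t(z)|\,g(w-z)\,dz.
$$

The bound on $N_t$ follows from Fubini's theorem, [A2] and the rapid decay of $\psi$. ∎

### Proof of Lemma 5

Let $\chi$ be a real, even, smooth, compactly supported function that equals one near the origin. Let $\psi,\psi^0,\psi^1$ have Fourier transforms

$$
\chi(\xi),\qquad\chi(\xi)e^{|\xi|^2/2},\qquad[\chi(\xi)-\chi(2\xi)]e^{|\xi|^2/2}.
$$

Their integrals are $1$, $1$ and $0$. All moments of positive order of $\psi$ and $\psi^1$ vanish. Telescoping gives

$$
\psi_h=\varphi_{h_0}*\psi^0_{h_0}+\sum_{j=1}^J\varphi_{h_j}*\psi^1_{h_j}.
$$

The terms are signed, so we transfer some mass from level zero to the other levels. Let $\bar H=H_{\rho/2}/\int H_{\rho/2}\,dy$. By (2), this is a conditional PDF with $H_{\rho/2}/L\le\bar H\le H_{\rho/2}$.

For $j\ge1$, put $t_j^2=h_0^2-h_j^2$. Split the convolution with $\varphi_{t_j}$ at radius $\rho/4$. For large $J$, this gives

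$$
H_{\rho/4}/(2L)\le\varphi_{t_j}*\bar H\le H_{3\rho/4}+\text{negligible}.\tag{9}
$$

Set $\lambda_j=2LC_{\psi^1}h_j^s$ for $j\ge1$, and $\lambda_0=1-\sum_{j\ge1}\lambda_j=1-O(h_0^s)$. These numbers do not depend on $g$. Define

$$
\tilde m_0=\frac{\psi^0_{h_0}*g-(1-\lambda_0)\bar H}{\lambda_0},\qquad\tilde m_j=\varphi_{t_j}*\bar H+\frac{\psi^1_{h_j}*g}{\lambda_j}\quad(j\ge1).
$$

Each $\tilde m_j$ integrates to one in $y$. Since $\varphi_{h_j}*\varphi_{t_j}=\varphi_{h_0}$, the terms in $\bar H$ cancel, and

$$
\sum_j\lambda_j\varphi_{h_j}*\tilde m_j=\psi_h*g.\tag{10}
$$

We next bound the negative parts. For $j\ge1$, Lemma 4 and (9) give $\tilde m_j^-\le N_{h_j}/\lambda_j$, which is negligible.

For $j=0$, Lemma 4 gives $\lambda_0\tilde m_0\ge g-\vartheta H-N_{h_0}$, where $\vartheta=Ch_0^{\min(s,1)}$. Moreover,

$$
\int(\vartheta H-g)^+dy\le\vartheta^\nu\int(H/g)^\nu g\,dy\le Ch^{3(s+1)\min(s,1)}\le Ch^{3s}.
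$$

Thus every $\tilde m_j^-$ is negligible.

Put $m_j=\tilde m_j^+/\int\tilde m_j^+dy$. Then $m_j\le|\tilde m_j|$, and $|m_j-\tilde m_j|$ is negligible. The first displayed claim follows from (10) and Lemma 4.

Lemma 4 and (9) also give $m_j\le CH_{3\rho/4}+\text{negligible}$. Splitting one more convolution at radius $\rho/4$, and using (2), gives the second claim. The moment bound follows from $m_j\le|\tilde m_j|$, Lemma 4 and (2). ∎

### Proof of Lemma 6

Write the expert's output as $\bar y(x)+\xi$, where $\bar y$ is affine and $\xi$ is a centred Gaussian vector. For an $\eta>0$ to be chosen, delete $T_a$ if $\gamma_{x_a}(T_a)>\eta$ for some $x_a$.

For every value of $\xi$, the points $\bar y(x_a)+\xi$ lie in an affine subspace of dimension at most $p$. At most $b$ of the events $\{\bar y(x_a)+\xi\in T_a\}$ can therefore occur together. Taking expectations shows that at most $b/\eta$ sets are deleted.

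Fix $x$, and let $\Gamma=\sum_a\gamma_x(T_a)$, summed over the remaining sets. Let $M=\lceil2b/\kappa\rceil$, let $\xi'$ be an independent copy of $\xi$, and put

$$
Y_i=\bar y(x)+\xi\cos\frac{\pi i}{2M}+\xi'\sin\frac{\pi i}{2M},\qquad i\in[M].
$$

Each $Y_i$ has law $\gamma_x$, and all of them lie in one plane.

Let $n_a$ count the $Y_i$ in $T_a$. At most $b$ of these counts are nonzero, so $\sum_an_a\le b+\sum_a\binom{n_a}2$. By (F2), there is a $\zeta=\zeta(M)>0$ such that $\mathbb P(Y_i,Y_j\in T_a)\le\eta^\zeta\gamma_x(T_a)$ for $i\ne j$. Taking expectations gives

$$
M\Gamma\le b+M^2\eta^\zeta\Gamma.
$$

Choose $\eta$ so that $M\eta^\zeta\le1/2$. Then $\Gamma\le2b/M\le\kappa$. ∎

### Proof of Lemma 7

Choose all symbols $l(a,i)$ independently and uniformly from $[K]$. We show that each property holds with probability tending to one. The constants are chosen in the order $\tau$, $b$, $C_1$.

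We use a standard consequence of Bernstein's inequality. Suppose that each of $M\ge2$ sums consists of independent centred terms bounded by one, and has variance at most $V$. Then the largest absolute sum has $L^2$ norm at most

$$
C\big(\sqrt{V\log M}+\log M\big).\tag{11}
$$

**(i)** Fix a cube, a set of $k'\le k$ coordinates, and a word in $[K]^{k'}$. Write $K^{-k'}(1+\Delta)$ for the fraction of the cube's codewords that show this word on these coordinates. Chernoff's bound gives

$$
\mathbb P(|\Delta|>K^{-s})\le2e^{-(\log K)^2/3}.
$$

There are only polynomially many choices, so we may assume that $|\Delta|\le K^{-s}$ for all of them.

By (7), the corresponding marginal of $g$ equals

$$
\varphi(y)+\theta(x)K^{-k'}\sum_{l\in[K]^{k'}}\Delta_l\prod_ie_{l_i}(y_i).
$$

The second term is at most $K^{-s}\varphi$ in absolute value. Since $K^{-1}\sum_l|e_l^{(j)}|\le CK^je^{C|y|}\varphi$, its derivatives of order $j\le r+1$ are at most $CK^{j-s}e^{C|y|}\varphi$. Interpolation between orders $r$ and $r+1$ gives (6). Appending standard normal coordinates preserves (6).

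**(ii)–(iv)** The statistics below are U-statistics in the $Q$ independent columns $(l(a,i))_a$. Their kernels are bounded by $m^2$, and there are at most $CK^p2^m$ of them. By (F3), all are within $1/K$ of their means with probability tending to one, provided that $C_1$ is large. It remains to compute the means.

For (ii), $\Psi_{\mathcal A,A}$ vanishes outside $[0,1)^k$ and is constant on each of $K^k$ cells. Each value is a sum of independent centred terms, with variance at most $mK^{-k}$. By (11),

$$
\mathbb E\|\Psi_{\mathcal A,A}\|_\infty^2\le CmK^{-k}\log K\le CK^{2s}\log^3K.
$$

For (iii), the statistic is affine in $\theta(x)$, so it suffices to control it at $\theta=0$ and $\theta=1$. By (7), only the terms in which $\Psi$ and $g$ carry the same label have nonzero mean. The mean is therefore

$$
\theta\,\frac{|\mathcal A|}m\,[c_0(1-1/K)]^k\ge16\kappa\,\theta\,\frac{|\mathcal A|}m.
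$$

For (iv), let $\mathcal B\subset\Omega_\Box$ have $j\ge1$ elements. We claim that

$$
\frac1Q\sum_{i=1}^Q\Big\|\sum_{a\in\mathcal B}v_{l(a,i)}\Big\|_\infty\le C\Big(\log(2j)+\sqrt{j\log K/K}\Big),\tag{12}
$$

with an absolute constant. If $j\ge\sqrt K$, then (11) bounds the mean as required. If $j<\sqrt K$, then the probability that some symbol occurs at least $t$ times among $j$ draws is at most $K\binom jtK^{-t}\le K^{1-t/2}$. The mean is then bounded by a constant. This proves (12).

Fix $y$, and order the $S_a(y)$, for $a\in\Omega_\Box$, by decreasing absolute value. Apply (12) separately to the positive and the negative terms among the first $j$. This gives

$$
|S_{(j)}|\le C\Big(\frac{\log(2j)}j+\sqrt{\frac{\log K}{jK}}\Big).
$$

Hence

$$
\sum_{j>j_0}S_{(j)}^2\le C\sum_{j>j_0}\frac{\log^2(2j)}{j^2}+C\,\frac{\log K\log m}K\le\frac\kappa2
$$

for a constant $j_0$ and all large $K$.

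Take $\tau=\sqrt{\kappa/(2j_0)}$. Since $S_a\ge-1/K>-\tau$, the terms with $S_a<\tau$ among the first $j_0$ contribute at most $\kappa/2$ to the sum of squares. Finally, $|S_a|^k\le S_a^2$, because $k\ge2$. This proves (iv).

**(v)** Let $b=\lceil2(p+3)/\tau\rceil$, and take $C_1\ge b+1$. By Chernoff's bound and a union bound, we may assume the following. For any distinct labels $a_1,\dots,a_b$, each word in $[K]^b$ equals $(l(a_j,i))_{j\in[b]}$ for at most $2QK^{-b}$ indices $i$.

Suppose that points $y^j\in T_{a_j}$, for $j\in[b]$, lie in an affine subspace of dimension at most $p+1$. We can then write $y^j_i=\xi_i^\top t_j$, with $\xi_i,t_j\in\mathbb R^{p+2}$.

Call $(i,j)$ a match if $y_i^j\in I_{l(a_j,i)}$. Each $j$ has at least $\tau Q$ matches. Hence at least $\tau Q/2$ indices $i$ have at least $\tau b/2\ge p+3$ matches.

As $\xi$ ranges over $\mathbb R^{p+2}$, record which interval $I_l$, if any, contains each $\xi^\top t_j$. By (F1), applied to the affine functions $\xi^\top t_j-l/K$, there are at most $CK^{p+2}$ such records. Each record agrees in $p+3$ or more places with at most $2^bK^{b-p-3}$ words. The number of indices $i$ with at least $p+3$ matches is therefore at most

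$$
CK^{p+2}\cdot2^bK^{b-p-3}\cdot2QK^{-b}=O(Q/K).
$$

For large $K$, this is less than $\tau Q/2$, which is a contradiction. ∎
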